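# Consistency of regularized kernel classifiers whose loss is unbounded below

Claude

*Autonomous unpublished manuscript*

**Abstract**

For continuous non-negative losses, Steinwart showed that a sign condition makes suitably regularized classifiers universally consistent with every universal kernel. We determine how far non-negativity can be relaxed for convex losses, and find that the answer depends on the kernel. Let $r(t)$ be the rate at which the loss still decreases at margin $t$. Consider the quadratically regularized classifier without offset, with $\lambda_n\to0$ and $n\lambda_n^2\to\infty$, and the Matérn kernel of Sobolev order $s$ on a compact subset of $\mathbb R^d$ with non-empty interior. Under the sign condition, $r(t)=o(t^{-\theta})$ is sufficient for universal consistency and $r(t)=O(t^{-\theta})$ is necessary. Here $\theta=0$ for $s\le1$, $\theta=2s-2$ for $1<s<3/2$, and $\theta=1$ for $s\ge3/2$. In the first and last ranges we also decide the borderline case. The middle range rests on a chain rule inequality for fractional Laplacians of order between two and three.

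MSC Classification: 68T10, 62G20, 46E35
Key Words: Kernel methods, Universal consistency, Loss functions, Sobolev spaces, Lower bounds

## I Introduction

Let $X$ be a compact metric space, $Y:=\{-1,1\}$, and $T=((x_1,y_1),\dots,(x_n,y_n))$ an i.i.d. sample from a Borel probability measure $P$ on $X\times Y$. We write $\mathcal R_P(f):=P(\operatorname{sign}f(x)\ne y)$, and $\mathcal R_P$ for its infimum over measurable $f$. A classifier $T\mapsto f_T$ is *universally consistent* if $\mathcal R_P(f_T)\to\mathcal R_P$ in probability for every $P$, and *strongly* so if the convergence is almost sure. We study the classifiers $f_{T,\lambda_n}$ given by

$$f_{T,\lambda}:=\arg\min_{f\in H}\ \lambda\|f\|^2+\frac1n\sum_{i=1}^nL(y_i,f(x_i)).\tag{1}$$

Here $H$ is a reproducing kernel Hilbert space (RKHS) and $(\lambda_n)$ is a deterministic positive sequence.

The central finding of Steinwart [1] is that very little is required of a continuous loss $L\ge0$. If its conditional risks are minimized only at values of the correct sign, then (1) is universally consistent for every universal kernel, provided that $\lambda_n\to0$ slowly enough. Such losses are called *admissible*.

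Admissibility also makes sense for losses that are unbounded below, that is, losses that give an unlimited reward for large margins. We ask how far the theorem of [1] extends to them. For a convex admissible loss let $r(t)$ be its downward slope at margin $t$ (cf. Definition II.2). We first show that $r(t)=o(1/t)$ suffices for every universal kernel.

Our main results concern the Matérn kernel whose RKHS is $H^s(\mathbb R^d)$, $s>d/2$, on a compact $X\subset\mathbb R^d$ with non-empty interior. Put

$$\theta(s):=\min\{1,\max\{0,2s-2\}\}.$$

For each sequence with $\lambda_n\to0$ and $n\lambda_n^2\to\infty$ we obtain the following.

| Sobolev order | strongly universally consistent if | universally consistent only if |
|---|---|---|
| $s\le1$ | $r(t)\to0$ | $r(t)\to0$ |
| $1<s<3/2$ | $r(t)=o(t^{-(2s-2)})$ | $r(t)=O(t^{-(2s-2)})$ |
| $s\ge3/2$ | $r(t)=O(1/t)$ | $r(t)=O(1/t)$ |

Thus the critical exponent is $\theta(s)$ for every Matérn kernel. For $d\ge3$ only the last row occurs, and the characterization is complete. The gap between $o$ and $O$ in the middle row remains open. In [1] smoothness of the kernel widens the proven range of regularization sequences. Here it narrows the range of usable losses.

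**Example I.1** For $\gamma\ge0$ let
$$L_\gamma(y,t):=-\int_0^{yt}\max\{1,u\}^{-\gamma}\,du.$$
These losses are convex, Lipschitz and admissible, and $r(t)=t^{-\gamma}$ for $t\ge1$. Up to normalization, $\gamma>1$ gives generalized distance weighted discrimination, whose consistency is proved in [5]. The case $\gamma=0$ is the unhinged loss of [6]. In the setting of the table, $L_\gamma$ is universally consistent for $\gamma>\theta(s)$ and is not for $\gamma<\theta(s)$. For instance, when $s=5/4$ the transition occurs at a reward of order $\sqrt t$.

**Example I.2** The Laplace kernel $e^{-|x-x'|}$ has $s=(d+1)/2$. On an interval it works with $L_\gamma$ exactly when $\gamma>0$. On a cube of dimension at least two it works exactly when $\gamma\ge1$, that is, when the reward is at most logarithmic.

**Example I.3** Density ratio estimation [9], [10] leads to $L(1,t)=-t$ combined with $L(-1,t)=e^t-1$ or $L(-1,t)=t+t^2/2$. Both losses are admissible and have $r\equiv1$. They fail for every Matérn kernel, already on two points.

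**Example I.4** If $L$ is bounded below, then $r$ is monotone and integrable, so $r(t)=o(1/t)$. Theorem III.4 therefore covers all convex losses of [1] under the single condition $\lambda_n\to0$, $n\lambda_n\to\infty$.

The general consistency theory in [1]–[4] treats non-negative losses and bounds the excess classification risk through the excess $L$-risk. This route is closed here, because the optimal $L$-risk can be $-\infty$. The closest earlier work on losses unbounded below concerns the linear case. Van Rooyen, Menon and Williamson [6] proposed the unhinged loss for its robustness to label noise. Long and Servedio [7] showed that its linear minimizers can be inaccurate on separable data, and asked which potentials combine robustness with accuracy. Our elementary Proposition III.7 is in the spirit of their example. The three-point configuration behind our main lower bound is reminiscent of [8]. We know of no published result that locates the boundary between the linear and the bounded case.

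Our approach is as follows. Instead of comparing risks, we test the optimality condition of (1) with $\phi(f_{T,\lambda}-g)$, where $\phi$ is increasing. This device is familiar from elliptic equations with measure data [11]. A sample with a large margin $t$ then contributes an error of size $r(t)\phi(t)$. We therefore look for the most slowly growing $\phi$ such that

$$\langle f,\phi(f)\rangle\ge0\qquad\text{for all }f\in H.\tag{2}$$

- The choice $\phi(t)=t$ works in every RKHS.
- For $s\le1$ a bounded $\phi$ works. This is the Markov property that underlies the Stroock–Varopoulos inequality [12].
- For $1<s<3/2$ the Markov property fails (cf. [13]). We show that (2) nevertheless holds for a function of growth $t^{2s-2}$. The proof counts level crossings, as is also done for the nonlocal functionals of [14].

The lower bound exhibits the same exponent. A force $F$ applied at distance $R\delta$ from two noisy points with spacing $\delta$ pulls their values apart with a force of order $FR^{\theta(s)}$. If $t^{\theta(s)}r(t)$ is unbounded, an arbitrarily small mass can thereby cause a fixed error. This can be repeated at infinitely many scales.

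Section II fixes notation and Section III states the results. Section IV contains the remaining proofs, and the Appendix lists the facts on Sobolev spaces that we use.

## II Preliminaries

Kernels $k$ are continuous. We put $\Phi(x):=k(x,\cdot)$ and $K:=\sup_x\|\Phi(x)\|$, and call $k$ *universal* if $H$ is dense in $C(X)$. We write $\eta(x):=P(1|x)$, $\overline{\mathbb R}:=[-\infty,\infty]$, and $\mathbb E_T$ for the sample mean. We use $0\cdot\infty:=0$, and $\operatorname{sign}0$ may be either label.

The *Matérn kernel of order* $s>d/2$ is the reproducing kernel $G(x-x')$ of the real space $H^s(\mathbb R^d)$ with inner product
$$\langle f,g\rangle:=\int(1+|\xi|^2)^s\hat f\,\overline{\hat g}\,d\xi.$$
Other bandwidths amount to rescaling $X$. By the representer theorem we may, and do, solve (1) in $H=H^s(\mathbb R^d)$.

All losses $L:Y\times\mathbb R\to\mathbb R$ are convex in the second variable, and $\partial$ denotes the subdifferential in that variable. Let $C(\alpha,t):=\alpha L(1,t)+(1-\alpha)L(-1,t)$.

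**Definition II.1** The loss $L$ is *admissible* if for all $\alpha\in[0,1]\setminus\{1/2\}$,
$$\inf_{t:\,(2\alpha-1)t\le0}C(\alpha,t)>\inf_{t\in\mathbb R}C(\alpha,t).$$

Admissibility makes the right derivative of $C(\alpha,\cdot)$ at $0$ negative for $\alpha>1/2$, and the left derivative positive for $\alpha<1/2$. Letting $\alpha\to1/2$ shows that both $L(y,\cdot)$ are differentiable at $0$, with $L'(1,0)=-L'(-1,0)<0$ (cf. [3]). Adding constants and rescaling $L$ and $\lambda_n$, we assume from now on that
$$L(y,0)=0,\qquad L'(y,0)=-y.$$

**Definition II.2** The *reward rate* of $L$ is $r:=\max\{r_1,r_{-1}\}$, where for $t>0$
$$r_y(t):=\max\big(\{0\}\cup\{-yh:h\in\partial L(y,yt)\}\big).$$

These functions are non-increasing and at most $1$. If $r(t)\to0$ and $0<\alpha<1$, the limiting slope of $C(\alpha,\cdot)$ is at most $-\alpha$ at $-\infty$ and at least $1-\alpha$ at $+\infty$. Hence

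$$(-\alpha,1-\alpha)\subset\bigcup_{t\in\mathbb R}\partial C(\alpha,t).\tag{3}$$

In particular, $C(\alpha,\cdot)$ then has a minimizer.

The objective in (1) is continuous and strongly convex, so $f_{T,\lambda}$ exists and is unique. There are $h_i\in\partial L(y_i,f_{T,\lambda}(x_i))$ with

$$\mathbb E_T[hg]:=\frac1n\sum_{i=1}^nh_ig(x_i)=-2\lambda\langle f_{T,\lambda},g\rangle\qquad\text{for all }g\in H.\tag{4}$$

Since $L(y,t)\ge-yt$, comparison with $0$ gives $\|f_{T,\lambda}\|\le K/\lambda$. On this ball the objective depends continuously on $T$, uniformly in $f$. By strong convexity $T\mapsto f_{T,\lambda}$ is continuous.

Suppose $r(t)\le\kappa t^{-\theta}$ for all $t>0$, where $\theta\in[0,1]$. Then $ht\ge-\kappa|t|^{1-\theta}$ whenever $h\in\partial L(y,t)$. Taking $g=f_{T,\lambda}$ in (4) yields

$$\|f_{T,\lambda}\|^{1+\theta}\le\frac{\kappa K^{1-\theta}}{2\lambda}.\tag{5}$$

We also use a standard consequence of symmetrization, contraction and McDiarmid's inequality [15].

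**Lemma II.3** *Let $\varphi:X\times Y\times\mathbb R\to[-M,M]$ be measurable and $M$-Lipschitz in its last variable. Let $S$ be the supremum of $|(\mathbb E_T-\mathbb E_P)\varphi(x,y,f(x))|$ over $\|f\|\le\varrho$. Then $\mathbb ES\le cM(1+K\varrho)/\sqrt n$ with an absolute constant $c$, and $P^n(S>\mathbb ES+\varepsilon)\le e^{-n\varepsilon^2/(2M^2)}$.*

## III Results

Throughout, $L$ is convex and admissible, and we abbreviate $f_n:=f_{T,\lambda_n}$. Proofs not given here are in Section IV.

### III.A A chain rule inequality

For $0<\theta<1$ and a bounded Lipschitz function $w$ on $\mathbb R$ put
$$\mathcal Dw(u):=\int_0^\infty\frac{2w(u)-w(u+b)-w(u-b)}{b^{1+\theta}}\,db.$$
Up to a positive factor this is $(-d^2/du^2)^{\theta/2}w$.

**Proposition III.1** *Let $d\ge1$, $1<s<3/2$ and $\theta:=2s-2$. There is $c_{d,s}>0$ such that*
$$\int_{\mathbb R^d}\phi(f)\,(-\Delta)^sf\,dx\ \ge\ c_{d,s}\int_{\mathbb R^d}|\nabla f|^{2s}\,(\mathcal D\phi')(f)\,dx$$
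*for all real $f\in C_c^\infty(\mathbb R^d)$ and all non-decreasing $\phi\in C^\infty(\mathbb R)$ with $\phi(0)=0$ and bounded $\phi',\phi''$.*

The right side is non-negative if $\phi'$ is a Riesz potential. This leads to the following.

**Corollary III.2** *For every $s>d/2$ there is an odd, continuous, strictly increasing $\phi$ with $|\phi(t)|\le|t|^{\theta(s)}$ for $t\neq0$, such that $\phi(f)\in H^s$ and $\langle f,\phi(f)\rangle\ge0$ for all $f\in H^s(\mathbb R^d)$.*

### III.B Sufficient conditions

The next proposition takes over the role of the usual comparison of excess risks.

**Proposition III.3** *Let $\theta\in[0,1]$, $r(t)=o(t^{-\theta})$ and $n\lambda_n^{2/(1+\theta)}\to\infty$. Let $\phi$ be odd, continuous and strictly increasing, with $|\phi(t)|\le|t|^\theta$ for $t\ne0$. Suppose that*
$$\limsup_{n\to\infty}\ \mathbb E_T\big[h\,\phi(f_n-g)\big]\le0\tag{6}$$
*for every sample sequence and all $g$ in a fixed dense subset of $C(X)$. Then the classifier (1) is strongly universally consistent.*

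**Theorem III.4** *Let $k$ be universal and $r(t)=o(1/t)$. If $\lambda_n\to0$ and $n\lambda_n\to\infty$, then (1) is strongly universally consistent.*

**Proof:** For $g\in H$, (4) gives
$$\mathbb E_T[h(f_n-g)]=-2\lambda_n\langle f_n,f_n-g\rangle\le\lambda_n\|g\|^2/2.$$
Apply Proposition III.3 with $\phi(t)=t$. ■

**Theorem III.5** *Let $k$ be the Matérn kernel of order $s$ on a compact $X\subset\mathbb R^d$, let $\theta:=\theta(s)$, and assume $r(t)=o(t^{-\theta})$. If $\lambda_n\to0$ and $n\lambda_n^{2/(1+\theta)}\to\infty$, then (1) is strongly universally consistent.*

**Proof:** Take $\phi$ from Corollary III.2 and $g\in C_c^\infty(\mathbb R^d)$. By (4) and the corollary applied to $f_n-g$,
$$\mathbb E_T[h\,\phi(f_n-g)]\le-2\lambda_n\langle g,\phi(f_n-g)\rangle\le2\lambda_n\|(1-\Delta)^sg\|_{L_1}\,\|\phi(f_n-g)\|_\infty .$$
By (5) the right side is $O(\lambda_n^{1/(1+\theta)})$, so (6) holds. ■

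Localizing the test functions allows us to include logarithmic rewards for the smoother kernels as well.

**Theorem III.6** *Let $k$ be any Matérn kernel on a compact $X\subset\mathbb R^d$, and assume $r(t)=O(1/t)$. If $\lambda_n\to0$ and $n\lambda_n\to\infty$, then (1) is strongly universally consistent.*

### III.C Lower bounds

Linear rewards fail for a simple reason.

**Proposition III.7** *Suppose that $r(t)\not\to0$ and that $k(x,x')>0$ for some $x\ne x'$. Then there is a distribution $P$ on two points such that almost surely*
$$\liminf_{n\to\infty}\ \inf_{\lambda>0}\mathcal R_P(f_{T,\lambda})>\mathcal R_P.$$

**Proof:** By symmetry assume that all subgradients of $L(1,\cdot)$ are at most $-c<0$. Give mass $1-\varepsilon$ to $(x,1)$ and mass $\varepsilon$ to $(x',-1)$, where $(1-\varepsilon)c\,k(x,x')>\varepsilon k(x',x')$. Eventually the same inequality holds for the observed frequency $\hat\varepsilon$. If $f_{T,\lambda}(x')\le0$, then $h_i\le1$ at $x'$, and (4) gives
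$$2\lambda f_{T,\lambda}(x')\ge(1-\hat\varepsilon)c\,k(x,x')-\hat\varepsilon\,k(x',x')>0,$$
a contradiction. So $x'$ is misclassified for every $\lambda$. ■

Our main lower bound matches the exponent of Theorem III.5. It applies however slowly $\lambda_n$ decreases.

**Theorem III.8** *Let $k$ be the Matérn kernel of order $s>1$ on a compact $X\subset\mathbb R^d$ with non-empty interior. Assume $r(t)\to0$ and $\limsup_{t\to\infty}t^{\theta(s)}r(t)=\infty$. For every sequence with $\lambda_n\to0$ and $n\lambda_n\to\infty$ there is a distribution $P$ such that*
$$\limsup_{n\to\infty}\ \mathbb E\,\mathcal R_P(f_{T,\lambda_n})\ \ge\ \mathcal R_P+\frac1{31}.$$

The table in the introduction follows from Theorems III.5, III.6 and III.8 together with Proposition III.7.

## IV Proofs

**Proof of Proposition III.1:** First let $d=1$. Write $w:=\phi'$, $g:=\phi(f)$ and $\Delta_\ell f:=f(\cdot+\ell)-f$, and set
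$$E(\ell):=\ell^2\int f'g'\,dx-\int\Delta_\ell f\,\Delta_\ell g\,dx=\int(\ell^2\xi^2-2+2\cos\ell\xi)\,\hat f\,\overline{\hat g}\,d\xi .$$
The multiplier is non-negative, and its integral against $\ell^{-3-\theta}d\ell$ over $(0,\infty)$ equals $c|\xi|^{2s}$ with $0<c<\infty$. Hence

$$c\int g\,(-\Delta)^sf\,dx=\int_0^\infty E(\ell)\,\ell^{-3-\theta}\,d\ell.\tag{7}$$

Fix $\ell>0$ and levels $\tau<t$. Let $A_{\tau,t}$ be the set of $x$ for which one of $f(x)$, $f(x+\ell)$ is below $\tau$ and the other is above $t$. For such $x$, the interval $[x,x+\ell]$ contains a component $J$ of $\{\tau<f<t\}$ at whose endpoints $f$ takes the two values $\tau$ and $t$.

For a given $J$, the set of $x$ with $J\subset[x,x+\ell]$ has measure $(\ell-|J|)_+$. Since $\int_J|f'|\ge t-\tau$, we have $\ell-|J|\le\int_J(\ell|f'|/(t-\tau)-1)\,dx$. Summing over $J$ gives

$$|A_{\tau,t}|\le\int_{\{\tau<f<t\}}\Big(\frac{\ell|f'(x)|}{t-\tau}-1\Big)_+dx.\tag{8}$$

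We need two identities. For $v<u$,
$$(u-v)(\phi(u)-\phi(v))=\iint_{v<\tau<t<u}(w(t)+w(\tau))\,d\tau\,dt .$$
For $a\ge0$ and $N(z):=\log(1/z)-1+z\ge0$,
$$\iint_{\tau<u<t}(w(t)+w(\tau))\Big(\frac a{t-\tau}-1\Big)_+d\tau\,dt=a^2\int_0^1\big(w(u+az)+w(u-az)\big)N(z)\,dz .$$
The second one follows from $\int_{az}^a(a/v-1)\,dv=aN(z)$.

Multiply (8) by $w(t)+w(\tau)\ge0$ and integrate over $\tau<t$. By the two identities,
$$\int\Delta_\ell f\,\Delta_\ell g\,dx\le\ell^2\int f'^2\int_0^1\big(w(f+\ell|f'|z)+w(f-\ell|f'|z)\big)N(z)\,dz\,dx .$$
Since $f'g'=w(f)f'^2$ and $\int_0^1N=1/2$, we obtain
$$E(\ell)\ge\ell^2\int f'^2\int_0^1\big(2w(f)-w(f+\ell|f'|z)-w(f-\ell|f'|z)\big)N(z)\,dz\,dx .$$
Insert this into (7) and substitute $b=\ell|f'(x)|z$. All integrals converge absolutely because $w$ is bounded and Lipschitz. The result is
$$c\int g\,(-\Delta)^sf\,dx\ge\int_0^1z^\theta N(z)\,dz\cdot\int|f'|^{2+\theta}(\mathcal Dw)(f)\,dx .$$

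For $d>1$, apply this on every line parallel to a unit vector $e$ and integrate over these lines. Then average over $e$. The averages of $|\xi\cdot e|^{2s}$ and $|\nabla f\cdot e|^{2s}$ are positive multiples of $|\xi|^{2s}$ and $|\nabla f|^{2s}$, which gives the assertion. ■

**Proof of Corollary III.2:** For $s\ge3/2$ take $\phi(t)=t$. In the other cases $\phi$ will be smooth and Lipschitz. By (A3) it then suffices to treat $f\in C_c^\infty$.

We first recall why, for increasing $\phi$ with $\phi(0)=0$,

$$\int\phi(f)\,(a-\Delta)^\sigma f\,dx\ge0\qquad(a\ge0,\ 0<\sigma\le1).\tag{9}$$

For $\sigma=1$ integrate by parts. For $\sigma<1$ use
$$(a-\Delta)^\sigma=c\int_0^\infty(1-e^{-va}e^{v\Delta})\,v^{-1-\sigma}dv,\qquad c>0.$$
Each integrand contributes a non-negative amount. Indeed $f\phi(f)\ge0$, and with the heat kernel $p_v$,
$$\int\phi(f)(f-e^{v\Delta}f)\,dx=\frac12\iint p_v(x-x')\big(f(x)-f(x')\big)\big(\phi(f(x))-\phi(f(x'))\big)\,dx\,dx'\ge0 .$$

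For $s\le1$, (9) proves the assertion with $\phi=\tanh$.

Now let $1<s<3/2$ and $\theta=2s-2$. Choose an even probability density $\beta\in C_c^\infty(\mathbb R)$ and put $\phi:=(|\cdot|^\theta\operatorname{sign})*\beta$. This function is odd and $\theta$-Hölder continuous, so $|\phi(t)|\le|t|^\theta$ after multiplication by a constant. Its derivative is a positive multiple of $|\cdot|^{\theta-1}*\beta>0$, and therefore
$$\phi'(u)=c\int|\xi|^{-\theta}\hat\beta(\xi)e^{iu\xi}\,d\xi,\qquad c>0 .$$
Thus $\phi'$ and $\phi''$ are bounded, and by Fubini's theorem $\mathcal D\phi'$ is a positive multiple of $\beta$. Proposition III.1 gives $\int\phi(f)(-\Delta)^sf\ge0$. Finally,
$$(1+|\xi|^2)^s=|\xi|^{2s}+s\int_0^1(a+|\xi|^2)^{s-1}\,da,$$
and the last term is covered by (9). ■

The functions $f_n$ may be unbounded and may oscillate. We describe their limits by Young measures. Let
$$E_x:=\{t\in\overline{\mathbb R}:(2\eta(x)-1)t\le0\}.$$

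**Lemma IV.1** *Suppose $\|f_n\|\le\varrho_n$ for a deterministic sequence $\varrho_n=o(\sqrt n)$. For almost every sample sequence, every subsequence has a further subsequence, and a probability kernel $(Q_x)$ from $X$ to $\overline{\mathbb R}$, with the following properties. The empirical law of $(x_i,y_i,f_n(x_i))_{i\le n}$ converges weakly to $P(dx,dy)Q_x(dt)$, and*
$$\limsup\ \mathcal R_P(f_n)-\mathcal R_P\le\int|2\eta(x)-1|\,Q_x(E_x)\,P_X(dx).\tag{10}$$

**Proof:** Choose a countable dense set of functions in $C(X\times Y\times\overline{\mathbb R})$ that are Lipschitz in the last variable on $\mathbb R$. By Lemma II.3 and the Borel–Cantelli lemma, almost surely $(\mathbb E_T-\mathbb E_P)\varphi(x,y,f_n(x))\to0$ for all of them. The same then holds for all continuous $\varphi$.

By compactness, the laws of $(x,f_n(x))$ under $P_X$ converge along a further subsequence to some $P_X(dx)Q_x(dt)$. The first marginal is fixed and $C(X)$ is dense in $L_1(P_X)$. Hence the integrals of $a(x)b(t)$ converge for all $a\in L_1(P_X)$ and $b\in C(\overline{\mathbb R})$. Including the factor $P(y|x)$ in $a$ proves the first assertion.

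The excess risk is at most $\int|2\eta(x)-1|\mathbf 1_{E_x}(f_n(x))\,P_X(dx)$. Take for $a$ the positive and the negative part of $2\eta-1$, and let $b$ decrease to the indicator of the corresponding closed half-line. This gives (10). ■

The next two proofs use a common notation. Let $\phi$ be as in Proposition III.3, and assume only $r(t)=O(t^{-\theta})$. For real $t,a$ put
$$W_y(t,a):=\min\{h\,\phi(t-a):h\in\partial L(y,t)\}.$$
Subdifferentials are locally bounded and have closed graphs, so $W_y$ is lower semicontinuous. Extend it to $t=\pm\infty$ by taking the lower limit in both variables. Then

$$W_y(y\infty,a)\ge-\limsup_{t\to\infty}t^\theta r_y(t),\qquad W_y(-y\infty,a)\ge\sup\phi .\tag{11}$$

The extension is lower semicontinuous with values in $(-\infty,\infty]$. It is therefore bounded below when $a$ stays in a bounded set.

Let $W(\alpha,t,a):=\alpha W_1(t,a)+(1-\alpha)W_{-1}(t,a)$. For real $t$ this is the minimum of $h\,\phi(t-a)$ over $h\in\partial C(\alpha,t)$. Since $C'(\alpha,0)=1-2\alpha$, we have for real $t$

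$$W(\alpha,t,a)\ge|2\alpha-1|\,\phi(|a|)\qquad\text{if }(2\alpha-1)t\le0<(2\alpha-1)a .\tag{12}$$

**Proof of Proposition III.3:** By (5), Lemma IV.1 applies. It suffices to show that the right side of (10) vanishes for every limit $Q$. By (6) and lower semicontinuity,

$$\iint W(\eta(x),t,g(x))\,Q_x(dt)\,P_X(dx)\le0\tag{13}$$

for all $g$ in the dense set. Every bounded measurable $g$ is the $P_X$-a.e. limit of a uniformly bounded sequence from this set. Fatou's lemma extends (13) to such $g$.

For $M\ge1$ let $a_M(\alpha)$ be the minimizer of $C(\alpha,\cdot)$ on $[-M,M]$ of least modulus. We have $a_M(1/2)=0$. For $\alpha\ne1/2$ it has the sign of $2\alpha-1$, and $|a_M(\alpha)|\ge|a_1(\alpha)|>0$. Since $|a_M|$ is lower semicontinuous, $a_M$ is measurable.

By convexity and (11), $W(\alpha,t,a_M(\alpha))$ can be negative only if $a_M(\alpha)=M<t<\infty$, or in the mirror case. There it is at least $-\kappa_M$, where $\kappa_M:=\sup_{t\ge M}t^\theta r(t)$. By (11) and $r(t)=o(t^{-\theta})$, inequality (12) also holds for infinite $t$. Taking $g=a_M\circ\eta$ in (13) therefore gives
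$$\int|2\eta(x)-1|\,\phi\big(|a_1(\eta(x))|\big)\,Q_x(E_x)\,P_X(dx)\le\kappa_M .$$
As $\kappa_M\to0$, we conclude that $Q_x(E_x)=0$ almost everywhere on $\{\eta\ne1/2\}$. ■

**Proof of Theorem III.6:** Let $\kappa:=\sup_t t\,r(t)$ and $\phi(t):=t$. By (5) the functions $u_n:=\sqrt{\lambda_n}f_n$ are bounded in $H^s$, and Lemma IV.1 applies. Fix a sample sequence as in that lemma whose members all lie in the support of $P$. Fix also a subsequence with limit $Q$. We may assume that $u_n\to u$ weakly in $H^s$, and hence uniformly on $X$.

We claim that $h_iu(x_i)\le0$ for all $n$ and $i\le n$. Suppose for instance that $h_i>0$ and $u(x_i)>0$; the case of two negative signs is symmetric. Then $ht\to\infty$ as $t\to\infty$, for $h\in\partial L(y_i,t)$. Moreover $f_m\to\infty$ uniformly on a neighbourhood $U$ of $x_i$ along our subsequence, and a positive fraction of the samples falls in $U\times\{y_i\}$. Every other term of $\mathbb E_T[hf_m]$ is at least $-\kappa$, so $\mathbb E_T[hf_m]\to\infty$. This contradicts (4).

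Now let $\psi\in C_c^\infty(\mathbb R^d)$ and $v_n:=u_n-u$. Then
$$\langle u_n,\psi^2u_n\rangle=\langle u_n,\psi^2u\rangle+\langle u,\psi^2v_n\rangle+\langle v_n,\psi^2v_n\rangle .$$
The first term is non-negative by (4) and the claim. The second tends to $0$. By (A4) the third is at least $\|\psi v_n\|^2-c\|v_n\|\,\|\psi v_n\|_{H^{s-1}}$, and $\|\psi v_n\|_{H^{s-1}}\to0$ by Rellich's theorem. So for every $a\in\mathbb R$, (4) gives
$$\mathbb E_T\big[h\psi^2(f_n-a)\big]=-2\langle u_n,\psi^2u_n\rangle+2a\sqrt{\lambda_n}\langle u_n,\psi^2\rangle\le o(1).$$

As in (13), it follows that $\int\psi^2(x)\int W(\eta(x),t,a)\,Q_x(dt)\,P_X(dx)\le0$. The inner integral is bounded below, and it is integrable because we may take $\psi=1$ on $X$. Since $\psi$ is arbitrary, almost every $x$ satisfies

$$\int W(\eta(x),t,a)\,Q_x(dt)\le0\tag{14}$$

for all rational $a$. By Fatou's lemma this extends to all real $a$. Fix such an $x$ with $\alpha:=\eta(x)\ne1/2$.

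Suppose that $C(\alpha,\cdot)$ has a minimizer $a$. Then $W(\alpha,t,a)\ge0$ for real $t$. If $0<\alpha<1$, (11) gives $W(\alpha,\pm\infty,a)=\infty$. If $\alpha=1$, then $r_1$ vanishes eventually, so $W(1,\infty,a)\ge0$ and $W(1,-\infty,a)=\infty$. The case $\alpha=0$ is symmetric. In all cases (12) and (14) yield $Q_x(E_x)=0$.

If there is no minimizer, then $\alpha\in\{0,1\}$ by (3), say $\alpha=1$. Then $L(1,\cdot)$ is decreasing, and $W(1,t,a)\ge a\mathbf 1_{\{t\le0\}}-\kappa$ for all $a>0$. Thus (14) gives $Q_x(E_x)\le\kappa/a$, and we let $a\to\infty$. The theorem now follows from (10). ■

We turn to Theorem III.8 and assume its hypotheses for the rest of this section. Put $\theta:=\theta(s)>0$ and $p:=1+\theta$. By symmetry we may assume that $t^\theta r_1(t)$ is unbounded. We begin with an equilibrium of three points.

**Lemma IV.2** *There are arbitrarily small $\varepsilon>0$ for which one can find $R>1$, $\beta\in(0,1)$, real numbers $t_0,t_1,t_2$ with $t_1>0$, and*
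$$\mu_0\in\partial C(\tfrac25,t_0),\qquad\mu_1=\tfrac13\in\partial C(\tfrac25,t_1),\qquad\mu_2\in\varepsilon\,\partial C(\beta,t_2)$$
*with $\sum_j\mu_j=0$, such that the following holds for $(c_0,c_1,c_2):=(0,1,R)$ and some $\tau>0$, $\tau_0\in\mathbb R$:*

- *if $s>3/2$, then $\sum_j\mu_jc_j=0$ and $t_i=\tau_0+\tau c_i$ for $i=0,1,2$;*
- *if $s\le3/2$, then $t_i=\tau_0+\tau\,\Pi(c_i)$ for $i=0,1,2$, where $\Pi(c):=\sum_j\mu_j|c-c_j|^p$.*

**Proof:** Let $R$ be large and $\Gamma:=1+R^p-(R-1)^p$, so that $\Gamma/R^\theta\to p$. Put $F:=1/(3R)$ if $s>3/2$ and $F:=1/\Gamma$ otherwise. Define
$$(\mu_0,\mu_1,\mu_2):=(F-\tfrac13,\ \tfrac13,\ -F).$$
By (3) and $C'(\frac25,0)=\frac15$ there are $t_0<0<t_1$ with the required subgradients. We can choose $t_1$ independent of $R$, and $t_0$ stays bounded because $\mu_0>-\frac13>-\frac25$.

If $s>3/2$, take $\tau:=t_1-t_0$ and $t_2:=t_0+\tau R$. If $s\le3/2$, we compute
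$$\Pi(1)-\Pi(0)=F\Gamma-\tfrac23=\tfrac13,\qquad\Pi(R)-\Pi(0)=2R^p/\Gamma-\Gamma/3 .$$
So we take $\tau:=3(t_1-t_0)$ and $t_2:=t_0+(t_1-t_0)(6R^p/\Gamma-\Gamma)$. The last factor equals $R$ if $p=2$ and is asymptotic to $6R/p$ if $p<2$.

In both cases $0<t_2<cR$ and $F\le cR^{-\theta}$ for a constant $c$ and all large $R$. Every subgradient of $L(1,\cdot)$ at $t_2$ is at most $-r_1(cR)<0$. For $\beta$ close to $1$ there is therefore $h\in\partial C(\beta,t_2)$ with $h\le-r_1(cR)/2$. Put
$$\varepsilon:=\frac F{|h|}\le\frac{2c}{R^\theta r_1(cR)} .$$
This is arbitrarily small for suitable large $R$. ■

Choose a box $I\times Z\subset X$, where $I$ is an open interval and $Z\subset\mathbb R^{d-1}$ is a closed cube. For $d=1$, $Z$ is a point of volume $|Z|=1$. We call $\{\rho\}\times Z$ the *plate* at $\rho\in I$ and write $U_\rho$ for its uniform distribution. Let $B_\beta$ be the law on $Y$ with $B_\beta(\{1\})=\beta$.

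Let $\mathcal M$ be the set of pairs $(\nu,\omega)$ in which $\nu$ is a probability measure on $X$ and $\omega$ is a measure on $X\times Y$ of mass $|\omega|\le1/30$. It is compact and metrizable in the weak topology. Define
$$P_{\nu,\omega}:=\frac{\nu\otimes B_{2/5}+\omega}{1+|\omega|},\qquad J_n(\nu,\omega):=(P_{\nu,\omega}^n\otimes\nu)\{(T,x):f_{T,\lambda_n}(x)>0\}.$$
The set in braces is open, so $J_n$ is lower semicontinuous.

We call a pair *simple* if $|\omega|<1/30$ and there are disjoint finite sets $A,A'\subset I$ with
$$\nu=\frac1{|A|}\sum_{\rho\in A}U_\rho,\qquad\omega=\sum_{\rho\in A'}\varepsilon_\rho\,U_\rho\otimes B_{\beta_\rho},\qquad\varepsilon_\rho>0,\quad0<\beta_\rho<1 .$$

**Lemma IV.3** *If an open set $O\subset\mathcal M$ contains a simple pair, then so does $O\cap\{J_n>1/3\}$ for all large $n$.*

**Proof:** Let $(\nu,\omega)\in O$ be simple. With the data of Lemma IV.2 put
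$$\nu_\delta:=\frac1{2|A|}\sum_{\rho\in A}(U_\rho+U_{\rho+\delta}),\qquad\omega_\delta:=\omega+\frac\varepsilon{2|A|}\sum_{\rho\in A}U_{\rho+R\delta}\otimes B_\beta .$$
Fix $\varepsilon$ so small that, for all sufficiently small $\delta>0$, this is a simple pair in $O$. Let $P_\delta$ be the associated distribution. Each plate of $\nu_\delta$ has the same $P_\delta$-mass $m$, which does not depend on $\delta$.

Define a target $t(x)$ on the plates. For $\rho\in A$ it equals $t_j$ on the plate at $\rho+c_j\delta$. For $\rho\in A'$ it is a fixed minimizer of $C(\beta_\rho,\cdot)$. Choose $h(x,y)\in\partial L(y,t(x))$, constant in $x$ on each plate and with values independent of $\delta$. We require its conditional means to be $\mu_0$, $\mu_1$, $\mu_2/\varepsilon$ on the three plates belonging to $\rho\in A$, and $0$ on the plates of $A'$. With $\Psi(\rho):=\int\Phi\,dU_\rho$ we then have
$$e_\delta:=\mathbb E_{P_\delta}[h\Phi]=m\sum_{\rho\in A}\sum_{j=0}^2\mu_j\Psi(\rho+c_j\delta).$$

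We construct $\delta_n\to0$ and $g_n\in H$, uniformly bounded on the plates of $P_{\delta_n}$, such that

$$\mathbb E_{P_{\delta_n}}|g_n-t|\to0\qquad\text{and}\qquad\|2\lambda_ng_n+e_{\delta_n}\|=o(\sqrt{\lambda_n}).\tag{15}$$

*The case $s>3/2$.* Plancherel's theorem in the variables of $Z$ gives
$$\|e_\delta\|^2\le c\int_{\mathbb R}\Big|\sum_j\mu_je^{-ic_j\delta\xi}\Big|^2(1+\xi^2)^{-s}\,d\xi .$$
Since $\sum\mu_j=\sum\mu_jc_j=0$, the sum is $O(\min\{|\delta\xi|,|\delta\xi|^2\})$. As $\xi^2(1+\xi^2)^{-s}$ is integrable, dominated convergence gives $\|e_\delta\|=o(\delta)$. Let $\delta_n/\sqrt{\lambda_n}$ tend to infinity so slowly that $\delta_n\to0$ and $\|e_{\delta_n}\|=o(\sqrt{\lambda_n})$.

Choose $g^0,g^1\in C_c^\infty$ as follows. Near the plate at $\rho\in A$ let $g^0=\tau_0$ and $g^1(\rho',z)=\tau(\rho'-\rho)$. Near each plate of $A'$ let $g^0$ equal the target value and $g^1=0$. Then $g_n:=g^0+g^1/\delta_n$ equals $t$ on all plates for large $n$, and $\lambda_n\|g_n\|=o(\sqrt{\lambda_n})$. This proves (15).

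*The case $1<s\le3/2$.* Let $V$ be as in (A2). For large $n$ choose $\delta=\delta_n\to0$ with $mV(\delta_n)=2\tau\lambda_n|Z|$. Then $\delta_n^2=o(\lambda_n)$. For $\rho\in A$ put
$$u_\rho:=-\frac m{2\lambda_n}\sum_j\mu_j\Psi(\rho+c_j\delta).$$
Since $\sum\mu_j=0$,
$$u_\rho(\rho+c_i\delta,z)=\frac\tau{V(\delta)}\sum_j\mu_j\int_Z\big(G(0,z-z')-G((c_i-c_j)\delta,z-z')\big)\,dz' .$$
By (A1) the integrand is non-negative, and its integral over $\mathbb R^{d-1}$ is $V(|c_i-c_j|\delta)$. For $z$ in the interior of $Z$, the integral over the complement of $Z$ is $O(\delta^2)=o(V(\delta))$. This uses (A1) and the evenness of $G$ in its first variable. By (A2), $u_\rho(\rho+c_i\delta,z)$ is therefore uniformly bounded and converges to $\tau\Pi(c_i)$ for almost every $z\in Z$.

Choose $\zeta_\rho\in C_c^\infty$ equal to $1$ near the plate at $\rho$ and to $0$ near the other plates of $A\cup A'$. With $g^0$ as before, put
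$$g_n:=g^0+\sum_{\rho\in A}\zeta_\rho u_\rho .$$
The first part of (15) follows by dominated convergence. For the second part,
$$2\lambda_ng_n+e_{\delta_n}=2\lambda_ng^0+m\sum_{\rho\in A}\sum_j\mu_j(1-\zeta_\rho)\Psi(\rho+c_j\delta_n).$$
By (A1) the map $\rho'\mapsto(1-\zeta_\rho)\Psi(\rho')$ is Lipschitz near $\rho$ with values in $H^2\subset H^s$. Since $\sum\mu_j=0$, the right side has norm $O(\lambda_n+\delta_n)=o(\sqrt{\lambda_n})$. This proves (15).

*Conclusion in both cases.* Let $T\sim P_{\delta_n}^n$ and $e_T:=\mathbb E_T[h\Phi]$, with the function $h(x,y)$ chosen above. Put
$$b(x,y,u):=L(y,u)-L(y,t(x))-h(x,y)(u-t(x))\ge0 .$$
Up to a term independent of $f$, the objective in (1) equals
$$\Lambda(f):=\frac1{4\lambda_n}\|2\lambda_nf+e_T\|^2+\mathbb E_T\,b(x,y,f(x)).$$
We have $\mathbb E\|e_T-e_{\delta_n}\|^2=O(1/n)=o(\lambda_n)$. Together with (15) and the local Lipschitz continuity of $L$, this gives $\mathbb E\Lambda(g_n)\to0$. Since $\Lambda(f_n)\le\Lambda(g_n)$, it follows that $\mathbb E_Tb(x,y,f_n(x))\to0$ in probability. It also follows that $\|f_n-g_n\|\le2/\sqrt{\lambda_n}=o(\sqrt n)$ with probability tending to one.

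Let $S_n$ be the union of the plates at $\rho+\delta_n$, $\rho\in A$, on which $t(x)=t_1$. The function
$$\varphi(x,y,u):=\mathbf 1_{S_n}(x)\,b\big(x,y,\min\{t_1,\max\{0,u\}\}\big)$$
satisfies $0\le\varphi\le b$. It is bounded and Lipschitz in $u$, uniformly in $n$. Lemma II.3, applied to $\varphi(x,y,u+g_n(x))$, shows that $\mathbb E_{P_{\delta_n}}\varphi(x,y,f_n(x))\to0$ in probability.

If $x\in S_n$ and $u\le0$, the conditional mean of $\varphi$ is $t_1/3-C(\frac25,t_1)$. This constant is positive, because the slope of $C(\frac25,\cdot)$ is at most $\frac13$ on $(0,t_1)$ and equals $\frac15$ at $0$. Hence $\nu_{\delta_n}(S_n\cap\{f_n\le0\})\to0$ in probability. As $\nu_{\delta_n}(S_n)=1/2$, we obtain $\liminf J_n(\nu_{\delta_n},\omega_{\delta_n})\ge1/2$. ■

**Proof of Theorem III.8:** Start with a single plate and $\omega=0$. The sets $\{J_n>1/3\}$ are open. Lemma IV.3 therefore yields inductively $n_1<n_2<\dots$ and nested closed balls of positive radius in $\mathcal M$, centred at simple pairs, such that $J_{n_j}>1/3$ on the $j$-th ball. By compactness the balls have a common point $(\nu,\omega)$.

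Let $P:=P_{\nu,\omega}$. Comparison with the constant decision $-1$ gives, for every measurable $f$,
$$\mathcal R_P(f)-\mathcal R_P\ge\mathcal R_P(f)-\mathcal R_P(-1)\ge\frac{\frac15\,\nu(f>0)-|\omega|}{1+|\omega|}.$$
For $f=f_{n_j}$ the expectation of the right side is at least $(\frac1{15}-\frac1{30})/\frac{31}{30}=\frac1{31}$. ■

**Remark IV.4** Theorem III.8 also holds for the Gaussian kernel, with exponent $1$. Use the case $s>3/2$ with $Z$ replaced by a point. Then $\|e_\delta\|=o(\delta)$ because $\Phi$ is differentiable. For (15), $g^0$ and $g^1$ need only have the prescribed values and first derivatives at finitely many points. This can be arranged because the RKHS contains all polynomial multiples of a fixed Gaussian.

## V Appendix: Matérn Kernels and Sobolev Spaces

Let $s>d/2$. The space $H^s(\mathbb R^d)$ contains $C_c^\infty$ as a dense subset, so the Matérn kernel is universal on every compact set.

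**(A1)** The kernel is a mixture of Gaussians [16, Ch. V]:
$$G(x)=c\int_0^\infty e^{-v-|x|^2/(4v)}\,v^{s-1-d/2}\,dv,\qquad c>0 .$$
Hence $G$ is positive, radially decreasing and smooth away from the origin. All its derivatives decay exponentially at infinity.

**(A2)** By Fourier inversion,
$$V(\delta):=\int_{\mathbb R^{d-1}}\big(G(0,z)-G(\delta,z)\big)\,dz=\frac{\delta^{2s-1}}{2\pi}\int_{\mathbb R}\frac{1-\cos\xi}{(\delta^2+\xi^2)^s}\,d\xi .$$
As $\delta\to0$, $V(\delta)$ is asymptotic to a positive multiple of $\delta^{2s-1}$ if $s<3/2$, and of $\delta^2\log(1/\delta)$ if $s=3/2$. In both cases $\delta^2=o(V(\delta))$, and $V(a\delta)/V(\delta)\to a^{2s-1}$ for $a\ge0$.

**(A3)** If $\phi$ is smooth and $\phi(0)=0$, then $f\mapsto\phi(f)$ maps bounded subsets of $H^s$ to bounded subsets of $H^s$ [17, Thm. 2.87]. Suppose that $\phi$ is also Lipschitz and $f_j\to f$ in $H^s$. Then $\phi(f_j)\to\phi(f)$ in $L_2$, and hence weakly in $H^s$. Thus $\langle f_j,\phi(f_j)\rangle\to\langle f,\phi(f)\rangle$.

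**(A4)** Multiplication by a real $\psi\in C_c^\infty$ is bounded on $H^s$, and
$$|\langle\psi f,g\rangle-\langle f,\psi g\rangle|\le c_\psi\|f\|_{H^s}\|g\|_{H^{s-1}} .$$
To see this, write $[\xi]:=(1+|\xi|^2)^{1/2}$. The difference on the left is a constant multiple of
$$\iint\hat\psi(\xi-\zeta)\big([\xi]^{2s}-[\zeta]^{2s}\big)\hat f(\zeta)\overline{\hat g(\xi)}\,d\zeta\,d\xi .$$
The mean value theorem and Peetre's inequality give $|[\xi]^{2s}-[\zeta]^{2s}|\le c[\xi-\zeta]^N[\zeta]^s[\xi]^{s-1}$ for some $N$. Since $\hat\psi$ decays rapidly, Young's inequality gives the estimate.

## References

[1] I. Steinwart, Consistency of support vector machines and other regularized kernel classifiers, *IEEE Trans. Inform. Theory* **51** (2005), 128–142

[2] T. Zhang, Statistical behavior and consistency of classification methods based on convex risk minimization, *Ann. Statist.* **32** (2004), 56–85

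[3] P.L. Bartlett, M.I. Jordan and J.D. McAuliffe, Convexity, classification, and risk bounds, *J. Amer. Statist. Assoc.* **101** (2006), 138–156

[4] I. Steinwart and A. Christmann, "Support Vector Machines", Springer, 2008

[5] B. Wang and H. Zou, Another look at DWD: thrifty algorithm and Bayes risk consistency in RKHS, arXiv:1508.05913

[6] B. van Rooyen, A.K. Menon and R.C. Williamson, Learning with symmetric label noise: the importance of being unhinged, in "Advances in Neural Information Processing Systems 28", 2015

[7] P.M. Long and R.A. Servedio, The perils of being unhinged: on the accuracy of classifiers minimizing a noise-robust convex loss, arXiv:2112.04590

[8] P.M. Long and R.A. Servedio, Random classification noise defeats all convex potential boosters, *Machine Learning* **78** (2010), 287–304

[9] X. Nguyen, M.J. Wainwright and M.I. Jordan, Estimating divergence functionals and the likelihood ratio by convex risk minimization, *IEEE Trans. Inform. Theory* **56** (2010), 5847–5861

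[10] T. Kanamori, S. Hido and M. Sugiyama, A least-squares approach to direct importance estimation, *J. Mach. Learn. Res.* **10** (2009), 1391–1445

[11] L. Boccardo and T. Gallouët, Non-linear elliptic and parabolic equations involving measure data, *J. Funct. Anal.* **87** (1989), 149–169

[12] N.Th. Varopoulos, Hardy–Littlewood theory for semigroups, *J. Funct. Anal.* **63** (1985), 240–260

[13] R. Musina and A.I. Nazarov, A note on truncations in fractional Sobolev spaces, *Bull. Math. Sci.* **9** (2019)

[14] J. Bourgain and H.-M. Nguyen, A new characterization of Sobolev spaces, *C. R. Math. Acad. Sci. Paris* **343** (2006), 75–80

[15] P.L. Bartlett and S. Mendelson, Rademacher and Gaussian complexities: risk bounds and structural results, *J. Mach. Learn. Res.* **3** (2002), 463–482

[16] E.M. Stein, "Singular Integrals and Differentiability Properties of Functions", Princeton University Press, 1970

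[17] H. Bahouri, J.-Y. Chemin and R. Danchin, "Fourier Analysis and Nonlinear Partial Differential Equations", Springer, 2011
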